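\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\one{{\bf 1}}
\newcommand{\claim}[1]{\medskip\noindent\emph{Claim #1:}}
\newcommand{\pfclaim}[1]{\smallskip\noindent\emph{Proof of Claim #1:}}

\begin{document}

\title{\bf Approximation thresholds for multi-dimensional nonlinear
optimization on intersections of two and three matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a nonlinear function of the numbers of elements
of each of $d$ colors, for fixed $d\geq2$, over the common independent sets of
$n$-element matroids given by oracles. We determine how small $r$ can be if an
$r$-best solution is to be found in polynomial time. For two matroids the
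answer is $\Theta(n^{d-1})$, and for $d=2$ it is $({1\over2}-o(1))n$.
For three matroids it is $\Theta(n^d)$, the order of the trivial bound, even
when a linear-optimization oracle for the intersection is supplied.
Lee, Onn and Weismantel had proved a lower bound of ${1\over17}n$ for $d=2$
and arbitrary independence systems.
\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be an independence system, $W$ a $d\times n$ matrix,
and $f:\Z^d\rightarrow\Z$ a function. We are concerned with the problem
\begin{equation}\label{problem}
\min\{f(Wx)\ :\ x\in S\}\ .
\end{equation}
A point $x^*\in S$ is an {\em $r$-best solution} if the objective takes at most
$r$ distinct values below $f(Wx^*)$ on $S$. Throughout, $d\geq2$ is fixed and
{\em every column of $W$ is a unit vector}. Thus $W$ splits the ground set $N$
into color classes $N_1,\dots,N_d$. We identify sets with their indicators, so
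that $WX=(|X\cap N_1|,\dots,|X\cap N_d|)$, and we write $WS:=\{WX:X\in S\}$.

Lee, Onn and Weismantel studied (\ref{problem}) when $S$ is accessed through a
{\em linear-optimization oracle}, which returns a maximizer of $cx$ over $S$ for
any given $c\in\Z^n$. For a single criterion with weights in a fixed set of
positive integers, they achieved a constant $r$ in polynomial time \cite{LOW1}.
For two colors, they showed that a ${1\over17}n$-best solution takes
$2^{\sqrt n/4}$ queries \cite{LOW2}. They asked whether their construction can be
refined so as to bear on exact matching and the related problems of \cite{PY1},
and whether other oracles would help.

Their result leaves two gaps. First, the bound is linear in $n$, whereas there
can be quadratically many objective values. Second, the hard systems are very
unlike matchings. They have restrictions whose maximal independent sets differ
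in size by a factor of order $\sqrt n$, so they are not intersections of fewer
than order $\sqrt n$ matroids. Bipartite matchings need just two.

Here we address both gaps. We let $S$ be the family of common independent sets
of $t$ matroids. An algorithm may query an independence oracle for each matroid,
{\em and also} a linear-optimization oracle for $S$. The least $r$ that can be
guaranteed in polynomial time turns out to be as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
 & $t=1$ & $t=2$ & fixed $t\geq3$\\ \hline
$d=2$ & $0$ & $({1\over2}-o(1))\,n$ & $\Theta(n^2)$\\
fixed $d\geq3$ & $0$ & $\Theta(n^{d-1})$ & $\Theta(n^d)$
\end{tabular}
\end{center}
The column $t=1$ is from \cite{BLMORWW}, and we prove the other two.
So a linear bound as in \cite{LOW2} holds already for two matroids, where the
constant ${1\over17}$ can be replaced by any number below ${1\over2}$, but not by
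${1\over2}$. With a third matroid, no polynomial time algorithm improves by more
than a constant factor on the guarantee $(n+1)^d$ obtained by returning the empty
set. In particular, for independence systems and $d=2$, the bound of
\cite{LOW2} rises from order $n$ to order $n^2$, still with
$2^{\Omega(\sqrt n)}$ queries.

Our query lower bounds hold with $W$ and $f$ known in advance. They apply to
randomized algorithms that succeed with probability at least ${1\over2}$ on every
instance, whichever maximizers the oracle returns. Our algorithms are
deterministic, and use only the independence oracles and comparisons between
values of $f$.

The closest earlier result for two matroids is due to H\"orsch, Imolay, Mizutani,
Oki and Schwarcz \cite{HIMOS}. Their work shows that {\em exact matroid
intersection}, the problem of finding a common basis with a prescribed number of
elements of color $1$, is intractable in the oracle model. (For matroids given by
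matrices there is a randomized polynomial time algorithm; see \cite{BLOW}.)
We start from a parity construction of the kind used in \cite{HIMOS}, which hides
a basis in a paving matroid, as Jensen and Korte \cite{JK} and Lov\'asz \cite{Lov}
did earlier. Parity can hide only half of the color counts. By applying it to each
digit of the count, we hide all but an arbitrarily small fraction of them at once.

For three matroids, exponential query bounds are known for finding a common basis
\cite{DKS}. They do not apply here, because one call to our linear-optimization
oracle solves that problem. We have to hide a set whose image lies at distance
$\Omega(n)$ from all visible images, while changing the maximum of any given linear
function only with tiny probability. The proof combines an exchange argument
modeled on \cite{LOW2}, the use of expanders to enforce equality \cite{PY2}, and a
perturbation of a symmetric submodular function, in the spirit of \cite{FMV,Von},
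which we confine to a small ball.

The lower bounds are in Sections \ref{two} and \ref{three}. The algorithms in
Section \ref{upper} show that those of Section \ref{two} cannot be improved.
They adapt known patching methods: those of Berger, Bonifaci, Grandoni and
Sch\"afer \cite{BBGS} and Yuster \cite{Yus} for $d=2$, and that of Grandoni, Ravi,
Singh and Zenklusen \cite{GRSZ} for general $d$.

We do not claim that all our query bounds are optimal. It would be good to know
whether $2^{\Omega(n)}$ queries are needed for a $\rho n$-best solution when $t=d=2$
and ${1\over4}\leq\rho<{1\over2}$, and for an $o(n^d)$-best solution when $t=3$.
The constants in the $\Theta$-entries of the table also remain to be found.

\section{Two matroids rule out every $\rho<{1\over2}$}\label{two}

We write $[s]:=\{1,\dots,s\}$, and $|u|$ for the {\em weight} (number of ones) of a
$\{0,1\}$-vector $u$. The {\em matroid of} a family of disjoint pairs is the
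partition matroid on their union in which a set is independent if it contains
none of the pairs.

Let $s,L$ be positive integers and let $U\subseteq\{0,1\}^s$ consist of vectors of
odd weight. The {\em gadget} of length $L$ with forbidden set $U$ has elements
$(j,i,b)\in[s]\times[L]\times\{0,1\}$, where $b$ is called the {\em sign}.
Its first matroid is the matroid of the pairs $\{(j,i,0),(j,i,1)\}$.
Its second matroid is a direct sum of two parts. One is the matroid of the pairs
$\{(j,i,1),(j,i+1,0)\}$ with $i<L$. The other lives on the $2s$ remaining elements
$$t_{j,0}:=(j,1,0)\ ,\qquad t_{j,1}:=(j,L,1)\ ,\qquad j\in[s]\ ,$$
called {\em terminals}. Its independent sets are all sets of at most $s$ terminals,
except for the sets $T_u:=\{t_{j,u_j}:j\in[s]\}$ with $u\in U$.

The last part is indeed a matroid. The augmentation axiom needs checking only for
independent $I,I'$ of sizes $s-1$ and $s$ with $|I'\setminus I|\geq2$. Two sets
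$I\cup\{e\}$ and $I\cup\{e'\}$ cannot both be excluded, since two vectors of odd
weight never differ in exactly one position.

Call a common independent set of the gadget {\em full} if it has $sL$ elements.
A full set has one element in every pair and $s$ terminals. It therefore contains
$(j,i,1)$ if and only if it omits $(j,i+1,0)$, that is, if and only if it contains
$(j,i+1,1)$. So the full sets are precisely
\begin{equation}\label{full}
\{(j,i,u_j)\ :\ j\in[s],\ i\in[L]\}\ ,\qquad u\in\{0,1\}^s\setminus U\ ,
\end{equation}
and the set given by $u$ has $L|u|$ elements of sign $1$.

Now take a direct sum of $g$ gadgets with the same $s$ and given lengths, and add
loops to reach $n$ elements. A common independent set is {\em full} if it is full in
every gadget. It is then given by vectors $u^1,\dots,u^g$, and its {\em profile} is
$(|u^1|,\dots,|u^g|)$. Fix an integer $1\leq h\leq s/2$, and let $J$ be the set of odd
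integers in $[h,s-h]$. Call the instance {\em complete} if the forbidden set of each
gadget consists of all vectors with weight in $J$, apart from one {\em exception}
of each such weight. In a complete instance, every vector in $\{0,\dots,s\}^g$ is the
profile of a full set.

\begin{lemma}\label{hide}
There is a polynomial $p$ with the following property. If an algorithm makes at most
$q$ queries and, on every complete instance, returns with probability at least
${1\over2}$ a full set whose profile has an entry in $J$, then $q+1\geq2^h/p(n)$.
\end{lemma}

\begin{proof}
Let the linear-optimization oracle answer by running a fixed weighted matroid
intersection algorithm. This uses at most $p_0(n)\geq1$ independence queries, for a
polynomial $p_0$ not depending on the weights \cite[Chapter 41]{Sch}. We obtain an
algorithm making at most $qp_0(n)$ queries, all to the independence oracles.

Fix its random bits, and run it for at most this many queries on the instance with
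no exceptions. Consider the sets it queries and the set it returns, if any. In each
gadget, the terminal part of such a set equals $T_u$ for at most one $u$. Now choose
all exceptions independently and uniformly at random. A given $u$ is an exception of
a given gadget with probability at most $1/{s\choose h}\leq2^{-h}$.

If none of these terminal parts comes from an exception, then the run on the complete
instance is the same, and by (\ref{full}) it fails. Averaging over the random bits
gives ${1\over2}\leq g(qp_0(n)+1)2^{-h}$. As $g\leq n$, we may take $p(n):=2np_0(n)$.
\end{proof}

\begin{theorem}\label{half}
For no constant $\rho<{1\over2}$ is there a polynomial time algorithm that finds a
$\rho n$-best solution of (\ref{problem}), with $d=2$, over every intersection of two
matroids given by independence and linear-optimization oracles.

More precisely, fix an integer $k\geq1$ and $0<\rho<{1\over2}(1-2^{-k})$. For all large
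$n$ there are explicit $W$ and $f$ for which a $\rho n$-best solution requires
$2^{\Omega(n^{1/k})}$ queries.
\end{theorem}

\begin{proof}
Choose $0<\epsilon<{1\over4}$ with $\rho<{1\over2}(1-({1\over2}+\epsilon)^k)$, and put
$$s:=\lfloor(n/2)^{1/k}\rfloor-1\ ,\qquad h:=\lceil\epsilon s\rceil\ ,\qquad
m:=(s+1)^k-1\ .$$
Take $k$ gadgets, of lengths $1,\,s+1,\,\dots,\,(s+1)^{k-1}$. Together they have
$2m=(1-o(1))n$ elements, and the other $n-2m$ elements are loops. Elements of sign $1$
get color $1$, and all others get color $2$.

The full sets are the common independent sets of size $m$. The image of a full set is
$(y_1,m-y_1)$, where the digits of $y_1$ in base $s+1$ are the entries of its profile.
Let $H$ be the set of integers in $[0,m]$ having a digit in $J$. Since
$|J|=({1\over2}-\epsilon+o(1))s$, for large $n$ we have
$$|H|\ =\ (s+1)^k-(s+1-|J|)^k\ =\
\left(1-\left(\tfrac12+\epsilon\right)^k+o(1)\right){n\over2}\ >\ \rho n\ .$$
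Define
$$f(y_1,y_2)\ :=\ \left\{\begin{array}{ll}
-y_1 & \mbox{if $y_1+y_2=m$ and $y_1\in H$}\ ,\\
0 & \mbox{otherwise}\ .\end{array}\right.$$
On a complete instance the objective takes $|H|>\rho n$ distinct negative values.
Every $\rho n$-best solution thus has negative value, so it is a full set whose
profile has an entry in $J$. Lemma \ref{hide} applies, and $h=\Omega(n^{1/k})$.
\end{proof}

In terms of exact matroid intersection, the proof says the following. It may be
promised that {\em each} of $0,1,\dots,m$ is the number of elements of color $1$ in some
common basis. Even so, no polynomial time algorithm finds a common basis whose count
lies {\em anywhere} in the set $H$, whose density can be any constant as close to $1$ as
we wish.

The construction also gives hardness without oracles.

\begin{corollary}
Let $d=2$, and let two matroids be given by Boolean circuits that test independence.
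For each constant $0<\rho<{1\over2}$, finding a $\rho n$-best solution is NP-hard.
\end{corollary}

\begin{proof}
Choose $k$ and $\epsilon$ as above. Given a formula in $v$ variables, with $v$ large,
use the same construction with $s:=\lceil v/\epsilon\rceil$ and $n:=2m$, which is
polynomial in $v$. In each gadget, forbid those vectors with weight in $J$ whose first
$v$ entries do not satisfy the formula. Since $h\geq v$, a satisfying assignment extends
to a vector of any weight in $J$. So if the formula is satisfiable, all profiles occur.
Then a $\rho n$-best solution has negative value, and a satisfying assignment can be read
from it.
\end{proof}

In higher dimensions we give the gadgets different colors rather than different lengths.

\begin{theorem}\label{twod}
For every fixed $d\geq2$ there is $\rho>0$ such that finding a $\rho n^{d-1}$-best
solution of (\ref{problem}) over intersections of two matroids requires $2^{\Omega(n)}$
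independence and linear-optimization queries.
\end{theorem}

\begin{proof}
Take $d-1$ gadgets of length $1$, with $s:=\lfloor n/(2d-2)\rfloor$ and
$h:=\lceil s/4\rceil$. The elements of sign $1$ in gadget $a$ get color $a$, and all other
elements get color $d$. The first $d-1$ coordinates of the image of a full set are its
profile. Let $f$ take distinct negative values on the
$|J|(s+1)^{d-2}=\Omega(n^{d-1})$ points $y\in\Z^d$ with
$$y_1\in J\ ,\qquad 0\leq y_2,\dots,y_{d-1}\leq s\ ,\qquad y_1+\dots+y_d=(d-1)s\ ,$$
and let $f$ vanish elsewhere. A complete instance attains all these points. For small
$\rho$, a $\rho n^{d-1}$-best solution is therefore a full set whose first profile entry
is in $J$, and Lemma \ref{hide} applies.
\end{proof}

\section{Three matroids rule out a $\rho n^d$-best solution}\label{three}

We use two standard facts. The first is the existence of cubic expanders \cite{Bol}.
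There is a constant $\eta>0$ such that, for every large even $L$, some cubic graph on $L$
vertices has at least $\eta|V'|$ edges leaving each set $V'$ of at most $L/2$ vertices.

The second is a way of making matroids. Let $E_\alpha$, $\alpha\in\Omega$, be finitely many
disjoint finite sets, and put $E(A):=\bigcup_{\alpha\in A}E_\alpha$. If $g$ is a nonnegative
integer submodular function on the subsets of $\Omega$, then the sets $X\subseteq E(\Omega)$
with
$$|X\cap E(A)|\ \leq\ g(A)\qquad\mbox{for all }A\subseteq\Omega$$
are the independent sets of a matroid $M(g)$. To see this, suppose that $X,X'$ are
independent and that no element of $X'\setminus X\neq\emptyset$ can be added to $X$. The sets
$A$ for which $X$ attains equality are closed under union, so one of them has
$X'\setminus X\subseteq E(A)$. Then $|X'\cap E(A)|\leq|X\cap E(A)|$ and
$X'\setminus E(A)\subseteq X$, whence $|X'|\leq|X|$.

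\begin{theorem}\label{threethm}
For every fixed $d\geq2$ there is $\rho>0$ such that no polynomial time algorithm finds a
$\rho n^d$-best solution of (\ref{problem}) over every intersection $S$ of three matroids,
given an independence oracle for each matroid and a linear-optimization oracle for $S$.

More precisely, for all large $n$ at least $2^{\sqrt n/50}$ queries are required, even if
$W$, $f$ and two of the matroids are known, and these two are partition matroids.
\end{theorem}

\begin{proof}
Let $R$ be the largest integer for which
$$B:=24R\qquad\mbox{and}\qquad L:=8B$$
satisfy $8LB\leq n$. Then $B=(1-o(1))\sqrt n/8$. We use $8LB$ elements. The others are loops
of arbitrary color, and we ignore them.

Let $\Gamma$ be a cubic expander on $L$ vertices, and at each vertex number the incident edges
$1,2,3$. The elements are the quadruples
$$(j,v,i,b)\ \in\ [B]\times V(\Gamma)\times\Z_4\times\{0,1\}\ .$$
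Again $b$ is the {\em sign}. The $8L$ elements with a given $j$ form a {\em block}, and the
eight with given $j,v$ form a {\em cell}. Consider three families of disjoint pairs:
\begin{enumerate}
\item the pairs $\{(j,v,i,0),(j,v,i,1)\}$;
\item the pairs $\{(j,v,i,1),(j,v,i+1,0)\}$;
\item the pairs $\{(j,v,i,b),(j,v',i',1-b)\}$, where $b\in\{0,1\}$ and the edge $vv'$ has number
$i$ at $v$ and number $i'$ at $v'$.
\end{enumerate}
Each pair lies in one block and has one element of each sign. Call a set {\em admissible} if it
contains none of the pairs. Admissibility is a separate condition on each block.

The third family covers all elements except those with $i=0$, which we call {\em terminals}.
Let $\Omega:=[B]\times\{0,1\}$, and let $E_{(j,b)}$ consist of the $L$ terminals of sign $b$ in
block $j$. For a set $X$, the corresponding lower case letter denotes its vector of terminal
counts, $x_\alpha:=|X\cap E_\alpha|$, and $x(A):=\sum_{\alpha\in A}x_\alpha$.
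For $x\in\R^\Omega$, $A\subseteq\Omega$ and $u\in\{0,1\}^B$, put
$$\sigma(x):=\sum_{j=1}^B(x_{(j,1)}-x_{(j,0)})\ ,\qquad\sigma(A):=\sigma(\one_A)\ ,\qquad
F_u:=\{(j,u_j):j\in[B]\}\ .$$
With $\psi(z):=\max\{R-z,0\}^2$, define
\begin{eqnarray*}
\phi(A)&:=&L|A|+2(B^2-|A|^2)+\sigma(A)^2-R^2\ ,\\
\phi_u(A)&:=&\phi(A)+\psi(|A\triangle F_u|)\ .
\end{eqnarray*}

\claim{1} The functions $\phi$ and $\phi_u$ are nonnegative and submodular.

\pfclaim{1} As $|A|\leq2B$, we have $L|A|\geq2|A|^2$. Also $2B^2\geq R^2$, so
$\phi_u\geq\phi\geq0$. For distinct $\alpha,\beta\notin A$, consider the second difference
$$g(A\cup\{\alpha,\beta\})-g(A\cup\{\alpha\})-g(A\cup\{\beta\})+g(A)$$
of each term $g$. It is $-4$ for $-2|A|^2$ and $\pm2$ for $\sigma(A)^2$. For
$\psi(|A\triangle F_u|)$ it has the form $\pm(\psi(z+1)-2\psi(z)+\psi(z-1))$, which lies in
$[-2,2]$. For the other terms it is zero. The total is nonpositive for both $\phi$ and $\phi_u$,
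which proves the claim.

\medskip
Our first two matroids are those of the first two families of pairs. The third is the direct
sum of the matroid of the third family with a matroid on the terminals. Let $S^*$ be the
intersection when the latter is $M(\phi)$, and $S_u$ the intersection when it is $M(\phi_u)$.
Thus $S^*$ consists of the admissible $X$ with $x(A)\leq\phi(A)$ for all $A$, and
$S^*\subseteq S_u$.

Choose a maximal family ${\cal U}\subseteq\{0,1\}^B$ of vectors of weight $B/2$ at pairwise
Hamming distance at least $6R=B/4$. A Hamming ball of radius $B/4$ has at most $2^{0.82B}$
points, by the entropy bound. So for large $B$,
$$|{\cal U}|\ \geq\ {B\choose B/2}2^{-0.82B}\ \geq\ 2^{B/6}\ .$$

Give color $1$ to all elements of sign $1$. Divide the $4L$ elements of sign $0$ in a block as
evenly as possible among the colors $2,\dots,d$, in the same way in every block. For
$u\in\{0,1\}^B$, let $Y_u$ consist of the elements of sign $u_j$ in block $j$, for all $j$.
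The sets $Y_u$ with $u\in{\cal U}$ have a common image $y^*$, which satisfies
$$y^*_1=2LB\ ,\qquad y^*_1+\dots+y^*_d=4LB\ ,\qquad y^*_a\geq LB/d\quad\mbox{for all }a\ .$$
Put
$$\delta:=\left\lfloor{R^2\over2d(1+3/\eta)}\right\rfloor\ ,\qquad
H:=\{y\in\Z^d\ :\ y^*-\delta\one\leq y\leq y^*\}\ ,$$
where $\one$ is the all-ones vector. The points of $H$ are nonnegative, and
$|H|=(\delta+1)^d>\rho n^d$ for some $\rho>0$ depending only on $d$. Let $f$ take distinct
negative values on $H$ and vanish elsewhere. The next two claims show that $S_u$ attains all
these values and $S^*$ attains none.

\claim{2} For $u\in{\cal U}$ we have $Y_u\in S_u$, and hence $H\subseteq WS_u$.

\pfclaim{2} The set $Y_u$ is admissible, and its vector of terminal counts is $L\one_{F_u}$.
Given $A$, let $p:=|F_u\setminus A|$, $p':=|A\setminus F_u|$ and $z:=p+p'$. Then
$B-|A|=p-p'$ and $B\leq B+|A|\leq3B$. Also $\psi(z)\geq R^2-2Rz$. Therefore
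$$\phi_u(A)-L|A\cap F_u|\ \geq\ Lp'+2Bp-6Bp'-2Rz\ =\ 2(B-R)z\ \geq\ 0\ .$$
So $Y_u\in S_u$, and every point of $H$ is the image of a subset of $Y_u$.

\claim{3} $H\cap WS^*=\emptyset$.

\pfclaim{3} Let $X$ be admissible with $WX\in H$. In each cell, the first two families of pairs
form a cycle of length eight along which the signs alternate. So $X$ has at most four elements
in the cell, and if it has four then they have the same sign. Call such a cell {\em full}. As
$|X|\geq4LB-d\delta$, at most $d\delta$ cells are not full.

Let $w_j$ be a most frequent sign among the full cells of block $j$. The full cells of the other
sign correspond to a set $V'$ of at most $L/2$ vertices of $\Gamma$. By the third family of pairs,
adjacent full cells have the same sign. So each edge leaving $V'$ ends at a cell that is not full,
and $\eta|V'|$ is at most three times the number of such cells in the block. Summing over the
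blocks, we find that $X$ differs from $Y_w$ in at most $(1+3/\eta)d\delta\leq R^2/2$ cells.

This has two consequences. First, $x(F_w)\geq LB-R^2/2$. Second, the numbers of elements of
color $1$ in $X$ and in $Y_w$ differ by at most $2R^2$. The latter number is $4L|w|$, and the
former is within $\delta\leq R^2$ of $2LB$. Hence
$$|\sigma(F_w)|\ =\ \bigl|\,2|w|-B\,\bigr|\ \leq\ {3R^2\over2L}\ \leq\ {R\over2}\ .$$
It follows that $\phi(F_w)=LB+\sigma(F_w)^2-R^2\leq LB-{3\over4}R^2<x(F_w)$. So $X\notin S^*$,
as claimed.

\medskip
By Claims 2 and 3, for $u\in{\cal U}$ every $\rho n^d$-best solution over $S_u$ lies in
$S_u\setminus S^*$. To see that such a set is hard to find, we first locate the admissible sets
outside $S^*$.

\claim{4} Let $X$ be admissible. If $|\sigma(x)|\geq2LR$, then $X\in S^*$. If
$X\in S_u\setminus S^*$, then $\|x-L\one_{F_u}\|_1<2LR$.

\pfclaim{4} Suppose $X\notin S^*$. Choose $A$ with $x(A)>\phi(A)$, and let $a:=|A|$. We have
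$$La+2(B^2-a^2)\ \geq\ L\min\{a,B\}+2B|a-B|\ .$$
For $a\leq B$ this follows from $B+a\geq B$, and for $a\geq B$ from $L-2(a+B)\geq2B$.
The entries of $x$ are at most $L$, and $x(\Omega)\leq LB$ by the first family of pairs.
So $e:=L\min\{a,B\}-x(A)$ is nonnegative, and $x(A)>\phi(A)$ gives
$$e+2B|a-B|+\sigma(A)^2\ <\ R^2\ .$$
Hence $|\sigma(A)|<R$, and
$$\|x-L\one_A\|_1\ \leq\ (La-x(A))+(LB-x(A))\ =\ 2e+8B|a-B|\ <\ 4R^2\ \leq\ LR\ .$$
Therefore $|\sigma(x)|\leq L|\sigma(A)|+\|x-L\one_A\|_1<2LR$, which proves the first assertion.
If moreover $X\in S_u$, then $\phi_u(A)>\phi(A)$, and so $|A\triangle F_u|<R$. The second assertion
follows by the triangle inequality.

\claim{5} For every $c\in\Z^n$, at most one $u\in{\cal U}$ satisfies
$$\max\{cX:X\in S_u\}\ >\ \mu\ :=\ \max\{cX:X\in S^*\}\ .$$

\pfclaim{5} Suppose that $u\neq u'$ are in $\cal U$, and that $X\in S_u$ and $X'\in S_{u'}$ have
$cX,cX'>\mu$. Neither set lies in $S^*$. Exchange the parts of $X$ and $X'$ in all blocks $j$ with
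$u_j<u'_j$, and call the resulting sets $Z$ and $Z'$, respectively. They are admissible, and
$cZ+cZ'=cX+cX'$. Write $u\vee u'$ and $u\wedge u'$ for the coordinatewise maximum and minimum.
Applying Claim 4 to $X$ and $X'$, and adding up over the blocks, we get
$$\|z-L\one_{F_{u\vee u'}}\|_1+\|z'-L\one_{F_{u\wedge u'}}\|_1\ =\
\|x-L\one_{F_u}\|_1+\|x'-L\one_{F_{u'}}\|_1\ <\ 4LR\ .$$
Let $D\geq6R$ be the Hamming distance between $u$ and $u'$. Both have weight $B/2$, so
$\sigma(F_{u\vee u'})=D$ and $\sigma(F_{u\wedge u'})=-D$. Thus $|\sigma(z)|$ and $|\sigma(z')|$
exceed $LD-4LR\geq2LR$. By Claim 4 again, $Z,Z'\in S^*$. This gives $cX+cX'\leq2\mu$, a
contradiction.

\claim{6} A set that is dependent in $M(\phi)$ is independent in $M(\phi_u)$ for at most one
$u\in{\cal U}$.

\pfclaim{6} Let the set violate the inequality of $M(\phi)$ indexed by $A$. If it is independent in
$M(\phi_u)$, then $|A\triangle F_u|<R$. This cannot hold for two members $u,u'$ of $\cal U$, since
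$|F_u\triangle F_{u'}|\geq12R$.

\medskip
We can now finish the proof. Fix a linear-optimization oracle for $S^*$, and let the oracle for $S_u$
give the same answer whenever that answer is optimal over $S_u$. Consider an algorithm making at most
$q$ queries. Fix its random bits and run it on $S^*$. By Claims 5 and 6, each query of this run would
be answered differently by $S_u$ for at most one $u\in{\cal U}$. By Claim 6, the output lies in
$S_u\setminus S^*$ for at most one $u\in{\cal U}$. For all the remaining $u$, the run on $S_u$ is the
same and its output is not a $\rho n^d$-best solution.

So, for $u$ uniform in $\cal U$, the algorithm succeeds on $S_u$ with probability at most
$(q+1)/|{\cal U}|$. Success probability ${1\over2}$ then forces
$q\geq2^{B/6-1}-1\geq2^{\sqrt n/50}$ for large $n$.
\end{proof}

Adding free matroids extends the theorem to every $t\geq3$.

\section{The thresholds for two matroids are attained}\label{upper}

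\begin{theorem}\label{alg}
Fix $d\geq2$. There is a polynomial time algorithm that, given two matroids by independence oracles,
a matrix $W$ whose columns are unit vectors, and $f$ by a comparison oracle, finds an
$O(n^{d-1})$-best solution of (\ref{problem}) over their intersection $S$. For $d=2$ it finds an
$r$-best solution with $r=\min\{|N_1|,|N_2|\}\leq{1\over2}n$.
\end{theorem}

\begin{proof}
It suffices to list members of $S$ whose images cover all but $r$ points of $WS$, since the best
listed member is then $r$-best.

Let $r_1,r_2$ be the rank functions. By Edmonds' theorem \cite[Chapter 41]{Sch}, the convex hull of
$S$ is
$$P\ =\ \{x\in\R_+^N\ :\ x(T)\leq r_i(T)\ \mbox{ for all }T\subseteq N,\ i=1,2\}\ .$$
With the ellipsoid method we can test a section of $P$ by rational hyperplanes for emptiness, and find
an optimal vertex of it, in polynomial time \cite{GLS}.

For $x\in P$, let $I:=\{e:x_e=1\}$ and $F:=\{e:0<x_e<1\}$. For each of the two matroids, call $T$
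{\em tight} if $x(T)=r_i(T)$. Tight sets are closed under union and intersection, and $I$ is tight.
By submodular function minimization \cite{GLS}, compute a maximal chain of tight sets
$$I=C_0\subset C_1\subset\dots\subset C_{p_i}\subseteq I\cup F\ .$$
It splits $F$ into {\em tight classes} $C_l\setminus C_{l-1}$ and one {\em loose class}
$F\setminus C_{p_i}$, which may be empty. On a tight class the sum of $x$ is a positive integer.
So such a class has at least two elements, and if it has exactly two then the sum is $1$.
Let $G$ be the bipartite multigraph whose vertices are the classes of the two matroids and whose edge
set is $F$, each element joining its two classes.

\claim{1} If $Q$ is a matching in $G$, then $I\cup Q\in S$. Moreover, the smallest face of $P$
containing $x$ has direction space
$$V\ :=\ \{z\in\R^F\ :\ z(D)=0\ \mbox{ for every tight class }D\}\ .$$

\pfclaim{1} If $e\in F\setminus C_l$, then $x(C_l\cup\{e\})>r_i(C_l)$, so $C_l$ does not span $e$.
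Hence adding the elements of $Q$ to $I$ in the order of their classes, the loose class last, preserves
independence in matroid $i$.

Directions of the face vanish outside $F$ and preserve each $x(C_l)$, so they lie in $V$. Conversely,
let $T$ be tight. Then $T\cap(I\cup F)$ is tight, and so is $T':=I\cup(T\cap F)$. The sets
$T'\cup C_{p_i}$ and $C_{l-1}\cup(T'\cap C_l)$ are tight as well. By maximality of the chain, $T\cap F$
is a union of tight classes. So $z(T)=0$ for all $z\in V$, and the claim follows.

\medskip
Consider first $d=2$, and assume $|N_1|\leq|N_2|$. For each integer $k$ for which
$\{x\in P:x(N_1)=k\}$ is nonempty, compute a vertex $x$ of this polytope that maximizes $x(N_2)$.

\claim{2} We can find $X\in S$ with $|X\cap N_1|=k$ and $|X\cap N_2|\geq x(N_2)-1$.

\pfclaim{2} We may assume $F\neq\emptyset$. Since $x$ is a vertex of a hyperplane section,
$\dim V\leq1$. Since $P$ has integer vertices, no coordinate in $F$ vanishes identically on $V$.
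Orient $G$ from one side to the other and identify the two loose classes. Then $V$ is the space of
circulations of the resulting graph, so its edges form a single cycle. In $G$ they therefore form a
path or an even cycle $e_1,\dots,e_\ell$, which we can number so that $\{e_i,e_{i+1}\}$ is a tight
class for all $i<\ell$.

It follows that $x$ equals some $\theta$ on the set $Q_1$ of odd-numbered edges and $1-\theta$ on the
set $Q_0$ of even-numbered edges. So $x$ is a convex combination of $I\cup Q_0$ and $I\cup Q_1$, and
$x(F)\leq|Q_1|$. Transform $Q_0$ into $Q_1$ as follows. If $\ell$ is even, delete $e_\ell$. Then replace
$e_2$ by $e_1$, replace $e_4$ by $e_3$, and so on while even-numbered edges remain. Finally add the last
edge of $Q_1$.

Each set $Q$ along the way is a matching with at least $|Q_1|-1$ edges, and each step changes
$|Q\cap N_1|$ by at most one. So one of the sets $X=I\cup Q$ has $|X\cap N_1|=k$. It lies in $S$ by
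Claim 1, and $|X|\geq x(N)-1$. This proves the claim.

\medskip
Every $(k,y_2)\in WS$ has $y_2\leq x(N_2)$. So all but at most one of these points are images of
subsets of $X$, and we list one subset for each. For $k=0$ the section is a face of $P$, so $x$ is
integer and no point is missed. In total at most $|N_1|$ points are missed, which settles $d=2$.

Now let $d$ be arbitrary, and put $C:=32d^2+6d$.

\claim{3} If $y\in\Z_+^d$ and $y+C\one\in WP$, then we can find $X\in S$ with $WX=y$.

\pfclaim{3} Compute a vertex $x$ of $\{x\in P:Wx=y+C\one\}$. Then $|F|-p_1-p_2\leq\dim V\leq d$.
Call an edge of $G$ {\em regular} if both its classes are tight and of size two. For matroid $i$, at
most $3(|F|-2p_i)$ elements of $F$ lie outside the tight classes of size two. So at most $6d$ edges are
irregular.

The regular edges form vertex-disjoint paths and even cycles. Each cycle supports a nonzero vector of
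$V$, so there are at most $d$ cycles. Each end of a path is a tight class of size two containing an
irregular edge, and an irregular edge lies in at most one such class. So there are at most $3d$ paths.

Consider one of these at most $4d$ components. Along it, $x$ takes some value $\theta$ on the
odd-numbered edges and $1-\theta$ on the even-numbered edges. Represent its edges, in order, by closed
unit arcs that tile a circle. By a theorem of Stromquist and Woodall \cite{SW}, for any $\nu$ finite
nonatomic measures on a circle and any $\theta\in[0,1]$, some union $K$ of at most $\nu$ arcs carries
exactly the fraction $\theta$ of each measure. Apply this to the $2d$ measures obtained by restricting
length to the edges of one color and one parity.

At most $8d$ unit arcs meet the boundary of $K$. Among the others, select the odd-numbered edges inside
$K$ and the even-numbered edges outside $K$. These form a matching. In each color, its size is at least
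the sum of $x$ over the edges of that color in the component, minus $8d$.

Taking the union over all components, we see that there is a matching $Q$ of regular edges with
$$W(I\cup Q)\ \geq\ Wx-(4d\cdot8d+6d)\one\ =\ y\ .$$
There are at most $(n+1)^d$ vectors of color counts, so dynamic programming along the paths and cycles
finds such a matching in polynomial time. By Claim 1 we have $I\cup Q\in S$, and deleting surplus
elements gives $X$.

\medskip
List a set $X$ for each $y$ as in Claim 3. If $y$ and $y+j\one$ both lie in $WS$ for some $j\geq C$,
then $y+C\one\in WP$ by convexity, so $y$ is covered. Hence at most $C$ points of $WS$ are missed on each
line parallel to $\one$. At most $d(n+1)^{d-1}$ such lines meet $\{0,\dots,n\}^d$. So at most
$Cd(n+1)^{d-1}$ points are missed.
\end{proof}

\end{document}
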